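# DIMENSION-FREE TOLERANCES FOR RELAXED GMRES WITH SECANT CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work strengthens the convergence theorem of [L. Giraud, S. Gratton, and J. Langou, *SIAM J. Sci. Comput.*, 29 (2007), pp. 710–728]. That theorem guarantees a backward error $\varepsilon$ for GMRES with inexact matrix-vector products, under a rule that never tolerates an error above $\sigma_{\min}(A)/n$. We add to GMRES a test of the computed solution, a rank-one correction when the test fails, and a few residual updates. Let $A$ be any real nonsingular $n\times n$ matrix, $1\le t\le n$, and $L=\lceil\log_3\max(1,1/(\varepsilon\kappa(A)))\rceil$. We prove that, in exact arithmetic, the resulting method reaches the backward error $\varepsilon$ with at most $n+t+2L$ products. All but $L$ of them may carry an arbitrary error of size $\frac1{20}\sqrt{t/n}\,\max(\sigma_{\min}(A),\varepsilon\|A\|)$. The others follow the earlier rule with $n$ replaced by $O(L)$. For $t=n$, no tolerance depends on the dimension. For $\max(1,L)\le t\le n/48$ and $\varepsilon\le1/2$, the tolerance is optimal in the worst case, up to an absolute constant, among deterministic transpose-free methods that use as many products, at most $n/8$ of them more accurate. Finally, a variant with logarithmically many restarts requires no information on $A$ other than its norm.

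**Key words.** GMRES, backward error analysis, inexact matrix-vector products, secant updates, lower bounds

**AMS subject classifications.** 65F10, 65G99, 65Y20

## 1. Introduction.

Let $A$ be a real nonsingular $n\times n$ matrix. Suppose that $Ax=b$, $b\ne0$, is to be solved by GMRES [17], and that products with $A$ are only available to within a tolerance chosen by the user. This happens with fast multipole approximations and with Schur complements that are applied iteratively, where a looser tolerance means a cheaper product. We ask how loose the tolerances can be if one of the normwise backward errors

$$
\eta_{A,b}(x)=\frac{\|b-Ax\|}{\|A\|\|x\|+\|b\|},\qquad \eta_b(x)=\frac{\|b-Ax\|}{\|b\|}
\tag{1.1}
$$

has to be brought below a given $\varepsilon\in(0,1)$, whatever the errors within these tolerances.

The experiments in [2] indicate that the tolerance may grow as the residual decreases, and this was explained in [18, 19]. In [10] these ideas lead to a convergence theorem for $\eta_b$ and $\eta_{A,b}$. Its tolerance is proportional to $\sigma_{\min}(A)/n$, so that it can fall below the machine precision, and it involves the norm of the solution. Heuristics are proposed there for the first difficulty, and the removal of $\sigma_{\min}(A)$ and of the solution norm is left open. The analysis was later extended to inexact inner products [12]. For flexible GMRES, tolerances independent of the iteration count are obtained in [13, 14]. These require the inner solves to approximate $A^{-1}$, or the field of values of the preconditioned matrix to exclude the origin. For a general nonsingular matrix, we know of no earlier guarantee for GMRES with a tolerance independent of both the dimension and the iteration count.

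For GMRES itself there can be no such guarantee, as an example in section 2.1 shows. We therefore modify the method. When GMRES stops, one more inexact product is spent on testing the computed solution. If the test fails, its outcome is used to correct the stored products. The key observation is that each Arnoldi step adds a bounded amount to the squared Frobenius norm of the stored error, while each failed test removes a definite amount from it. Failed tests can thus be charged to Arnoldi steps. With at most $n+t+2L$ products, where $L$ is logarithmic in $1/\varepsilon$, this gives the tolerance

$$
\frac1{20}\sqrt{\frac tn}\;\max\bigl(\sigma_{\min}(A),\,\varepsilon\|A\|\bigr),\qquad 1\le t\le n,
\tag{1.2}
$$

for all but $L$ of them (Theorem 3). For $t=n$ it exceeds every tolerance of [10] by a factor of at least $n/20$, from the first iteration on, and it is never below $\varepsilon\|A\|/20$, however ill-conditioned $A$ is. In the range of $t$ given in Corollary 1, no deterministic transpose-free method improves on (1.2) by more than a constant factor, unless it uses more products or more than $n/8$ accurate ones.

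Several ingredients are classical. The correction is a damped Broyden update [3], with the step length of set-membership filtering [11], and the use of the Frobenius norm to measure its progress goes back to [4]. Rank-one updates were used to accelerate linear solvers in [9]. Cheap inner solves combined with accurate residuals appear in [5, 20] and [10, section 4], and with a recycled subspace in [16]. Our lower bounds use the resisting oracle technique of [15]. For exact products, it is proved in [6] that a transpose-free method may need $n$ products, and the complexity of reaching a given backward error is studied in [7, 8]. The contributions of the present paper are the charging argument, the resulting convergence theorem, and the matching lower bound on the trade-off between tolerance and number of products.

In section 2.1 we recall the theorem of [10] and examine how far it extends to unmodified GMRES. The corrected method is described in section 2.2, and its convergence is proved in section 2.3. Section 2.4 deals with the case where $\sigma_{\min}(A)$ is unknown. Section 3 contains the lower bounds, and section 4 some closing comments.

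Throughout, $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ the Frobenius norm. We write $\sigma=\sigma_{\min}(A)$, $\kappa=\|A\|/\sigma$, and $x^\star=A^{-1}b$. A product with *tolerance* $\delta$ returns $(A+E)z$ instead of $Az$, where $\|E\|\le\delta$. The matrix $E$ may change from one product to the next and may depend on all that precedes. Every other operation is exact. The initial guess is zero (see Remark 3).

## 2. GMRES with inexact matrix-vector products.

### 2.1. Background and existing results.

Starting from $v_1=b/\|b\|$, inexact GMRES builds orthonormal vectors $V_k=[v_1,\dots,v_k]$ and a Hessenberg matrix $\bar H_k$ such that

$$
[(A+E_1)v_1,\dots,(A+E_k)v_k]=V_{k+1}\bar H_k .
$$

The iterate is $x_k=V_ky_k$, where $y_k$ minimizes the norm of the computed residual $\tilde r_k=b-V_{k+1}\bar H_ky_k$. The true residual is

$$
b-Ax_k=\tilde r_k+\sum_{i=1}^k y_{k,i}E_iv_i .
\tag{2.1}
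$$

A breakdown ($h_{m+1,m}=0$) occurs at some step $m\le n$.

Let $0<c<1$ and $\varepsilon_c,\varepsilon_g>0$. It is proved in [10, Theorem 3] that if, for all $k\le m$,

$$
\|E_k\|\le\theta_k=\frac{\sigma}{n}\min\left(c,\,(1-c)\frac{\gamma^\star\varepsilon_g}{\|\tilde r_{k-1}\|}\right),\qquad
\gamma^\star=\frac{\|A\|\|x^\star\|}{4+2\varepsilon_c\kappa}+\|b\|,
\tag{2.2}
$$

then some iterate satisfies

$$
\|\tilde r_\ell\|\le\varepsilon_c\|A\|\|x_\ell\|
\tag{2.3}
$$

and $\eta_{A,b}(x_\ell)\le\varepsilon_c+\varepsilon_g$. The result for $\eta_b$ [10, Theorem 2] has $\|b\|$ in place of $\gamma^\star$. The proof rests on the following facts [10, section 2.1, Theorem 1, and Lemma 2]. If $\|E_k\|\le c\sigma/n$ for all $k\le m$ and (2.3) holds, then

$$
|y_{\ell,k}|\le\frac{\|\tilde r_{k-1}\|}{(1-c)\sigma}\quad(k\le\ell),\qquad \gamma^\star\le\|A\|\|x_\ell\|+\|b\|.
\tag{2.4}
$$

The heuristics of [10, section 2.4] keep the tolerance above a floor $\varepsilon\|A\|$. We first observe that a floor smaller by a factor $\sqrt n$ can be justified without changing the algorithm.

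**Proposition 1** (a floor for unmodified GMRES). *Let $\varepsilon_f\ge0$, and assume that $\|E_k\|\le\max(\theta_k,\varepsilon_f\|A\|/\sqrt n)$ for all $k\le m$. If $\bar H_m$ is rank deficient, let $y_m$ be a least-squares solution of sufficiently large norm. Then (2.3) holds for some $\ell\le m$, and $\eta_{A,b}(x_\ell)\le\varepsilon_c+\varepsilon_g+\varepsilon_f$.*

*Proof.* At step $m$, either $\tilde r_m=0$ or the least-squares solutions form an unbounded set. Hence (2.3) holds for some $\ell\le m$. Put $\varphi=\varepsilon_f\|A\|/\sqrt n$, so that $\varphi\sum_k|y_{\ell,k}|\le\varepsilon_f\|A\|\|x_\ell\|$. If $\varphi\ge c\sigma/n$, then $\|E_k\|\le\varphi$ for all $k$, and (2.1) gives the result. Otherwise $\|E_k\|\le c\sigma/n$ for all $k$, and (2.4) yields $\sum_k\theta_k|y_{\ell,k}|\le\varepsilon_g(\|A\|\|x_\ell\|+\|b\|)$. We conclude from (2.1) and $\|E_k\|\le\theta_k+\varphi$. ∎

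The factor $\sqrt n$ cannot be avoided, even for well-conditioned matrices. Let $n\ge2$, and let $H$ be the matrix whose first row is $u^T=(1,\dots,1)/\sqrt n$ and whose row $i+1$ is

$$
\frac{(0,\dots,0,\ n-i,\ -1,\dots,-1)}{\sqrt{(n-i)(n-i+1)}},
$$

with $n-i$ in position $i$. This matrix is orthogonal and upper Hessenberg, with a positive subdiagonal. For $0<\mu<1$ take

$$
A=(I-\mu e_1e_1^T)H,\qquad b=e_1,\qquad E_k=\frac{\mu}{\sqrt n}\,e_1e_k^T .
$$

Then $\|A\|=1$, $\sigma=1-\mu$, and $(A+E_k)e_k=He_k$. Hence $v_k=e_k$, and $H^Te_1=u$ gives $x_k=(e_1+\dots+e_k)/\sqrt n$. It follows that $e_1^T(b-Ax_k)=1-(1-\mu)k/n\ge\mu$. Perturbations of norm $\mu/\sqrt n$ thus keep $\eta_{A,b}(x_k)\ge\mu/2$ at every step. In particular, the factor $1/n$ in (2.2) cannot be replaced by anything of larger order than $1/\sqrt n$.

### 2.2. The corrected algorithm.

In this example the errors add up along the solution, and one further product with the solution would reveal them. Algorithm 1 makes systematic use of such products. It has two parameters $0<\delta\le\tau$. It stores an $n\times k$ matrix $V$ with orthonormal columns and an approximation $W$ of $AV$. Both are initially empty and are kept from one call to the next. For $k=0$ we read $Wy=0$ and $\|y\|=0$. The products in Algorithm 1 have tolerance $\delta$ and are called *ordinary*.

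---

**Algorithm 1.** $d=\mathit{solve}(r)$, for $r\ne0$.

Repeat the following steps.

1. If $W$ has rank $k$, let $y$ minimize $\|r-Wy\|$. Otherwise choose $y$ with $Wy=0$ and $\|y\|=\|r\|/\tau$.
2. *Expansion.* If $\|r-Wy\|>\tau\|y\|$, choose a unit vector $v\in\operatorname{range}[r,W]$ with $V^Tv=0$. Set $V\leftarrow[V,v]$, $W\leftarrow[W,(A+E)v]$, $k\leftarrow k+1$, and go to step 1.
3. *Test.* Set $u=y/\|y\|$ and $g=(A+E)Vu-Wu$. If $\|g\|\le\delta+\tau$, return $d=Vy$.
4. *Correction.* Set $W\leftarrow W+(1-\delta/\|g\|)\,gu^T$.

---

Up to its first test, the call $\mathit{solve}(b)$ is inexact GMRES with the stopping criterion (2.3) and $\varepsilon_c\|A\|=\tau$. Indeed, suppose that $V=V_k$ and $W=V_{k+1}\bar H_k$. If an expansion takes place, then $\operatorname{range}[b,W]=\operatorname{range}V_{k+1}$, so that $v=\pm v_{k+1}$.

Algorithm 2, which we call *corrected GMRES*, uses Algorithm 1 in a refinement loop. Its parameter $\alpha\in[0,\|A\|]$ selects the backward error: $\alpha=0$ for $\eta_b$ and $\alpha=\|A\|$ for $\eta_{A,b}$. In the rest of section 2, $x_j$ denotes the iterates of this loop.

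---

**Algorithm 2.** Corrected GMRES.

Set $x_0=0$, $\hat r_0=b$, and $k=0$. For $j=1,2,\dots$ perform the following steps.

1. Set $d_j=\mathit{solve}(\hat r_{j-1})$ and $x_j=x_{j-1}+d_j$.
2. If $j=1$, set $\gamma=\frac12\alpha\|d_1\|+\|b\|$, and let $S$ be the least integer $S\ge0$ with $8\tau\|d_1\|\le3^S\varepsilon\gamma$.
3. If $j>1$ and $3\|d_j\|>\|d_{j-1}\|$, abort.
4. If $8\tau\|d_j\|\le\varepsilon\gamma$, return $x_j$.
5. *Residual update.* Set $\hat r_j=\hat r_{j-1}-(A+F_j)d_j$, where
$$\|F_j\|\le\phi_j=\min\left(\tau,\frac{\varepsilon\gamma}{2S\|d_j\|}\right).$$
If $\hat r_j=0$, return $x_j$.

---

### 2.3. Theoretical results.

We begin with the charging argument. It involves no assumption on the conditioning of $A$.

**Lemma 1** (number of corrections). *Consider any sequence of calls to Algorithm 1. Every call is well defined and terminates, and it returns a vector $d\ne0$ such that*

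$$
\|r-Ad\|\le4\tau\|d\| .
\tag{2.5}
$$

*After any call, the total numbers $k$ of expansions and $R$ of corrections satisfy $1\le k\le n$ and $R<k\delta^2/\tau^2$.*

*Proof.* If $W$ is rank deficient, then $\|r-Wy\|=\|r\|=\tau\|y\|$, and no expansion takes place. At an expansion, therefore, $W$ has rank $k$ and $r\notin\operatorname{range}W$. The space $\operatorname{range}[r,W]$ then has dimension $k+1$, and it contains a unit vector that satisfies the $k$ equations $V^Tv=0$. Since $V$ remains orthonormal, $k\le n$. At a test we have $\|r-Wy\|\le\tau\|y\|$ with $r\neq0$, so that $y\ne0$ and $k\ge1$.

Let $D=W-AV$. An expansion appends the column $Ev$ to $D$, which increases $\|D\|_F^2$ by at most $\delta^2$. At a test, put $f=EVu$. Then $\|f\|\le\delta$ and

$$
Du=f-g .
\tag{2.6}
$$

Suppose that the test fails, and let $\omega=1-\delta/\|g\|>0$. By (2.6),

$$
g^TDu\le\delta\|g\|-\|g\|^2=-\omega\|g\|^2 .
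$$

The correction replaces $D$ by $D+\omega gu^T$, and

$$
\begin{aligned}
\|D+\omega gu^T\|_F^2&=\|D\|_F^2+2\omega\, g^TDu+\omega^2\|g\|^2\\
&\le\|D\|_F^2-(\|g\|-\delta)^2<\|D\|_F^2-\tau^2 .
\end{aligned}
$$

As $\|D\|_F^2$ starts from zero and stays nonnegative, $R\tau^2<k\delta^2$. The numbers of expansions and corrections being bounded, every call terminates.

When a test succeeds, (2.6) gives $\|Du\|\le2\delta+\tau$. Using $r-Ad=(r-Wy)+\|y\|Du$ and $\|d\|=\|y\|$, we obtain $\|r-Ad\|\le(2\tau+2\delta)\|d\|\le4\tau\|d\|$. ∎

The next theorem shows that corrected GMRES never returns an inaccurate answer, and that it aborts only if $\tau$ is too large.

**Theorem 1** (termination of corrected GMRES). *Let $0<\delta\le\tau$ and $0\le\alpha\le\|A\|$. Algorithm 2 stops after $s\le S$ residual updates and fewer than $k(1+\delta^2/\tau^2)+s+1$ ordinary products, where $k\le n$ is the final number of columns of $V$. Moreover, the following results hold.*

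1. *If it returns a vector $x$, then $\|b-Ax\|\le\varepsilon(\alpha\|x\|+\|b\|)$.*
2. *If it aborts, then $\tau>\max(\sigma/19,\ \varepsilon\alpha/16)$.*

*Proof.* If iteration $j$ passes step 3, then $\|d_i\|\le3^{1-i}\|d_1\|$ for all $i\le j$. If in addition $j\ge S+1$, the criterion of step 4 is met. Hence step 5 is reached only for $j\le S$. There are at most $s+1$ calls to Algorithm 1, each with one successful test, and the count follows from Lemma 1.

1. Suppose that $x_j$ is returned. The geometric decay of the $\|d_i\|$ gives $\|x_j-d_1\|\le\|d_1\|/2$, so that $\gamma\le\alpha\|x_j\|+\|b\|$. If the return occurs in step 4, we write

$$
b-Ax_j=(\hat r_{j-1}-Ad_j)+\sum_{i<j}F_id_i .
$$

By (2.5), the first term has norm at most $4\tau\|d_j\|\le\varepsilon\gamma/2$. The sum has at most $S$ terms, each of norm at most $\varepsilon\gamma/(2S)$. Thus $\|b-Ax_j\|\le\varepsilon\gamma$. If the return occurs in step 5, then $b-Ax_j=\sum_{i\le j}F_id_i$ with $j\le S$, and the same bound holds.

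2. Suppose that the algorithm aborts at iteration $j\ge2$. From (2.5) and $\|F_{j-1}\|\le\tau$ we get $\|\hat r_{j-1}\|\le5\tau\|d_{j-1}\|<15\tau\|d_j\|$. A second use of (2.5) yields

$$
\sigma\|d_j\|\le\|Ad_j\|\le\|\hat r_{j-1}\|+4\tau\|d_j\|<19\tau\|d_j\| .
$$

Furthermore, step 4 did not stop the first iteration, so $8\tau\|d_1\|>\varepsilon\gamma\ge\varepsilon\alpha\|d_1\|/2$. ∎

We now derive sufficient conditions for convergence, first for $\eta_b$.

**Theorem 2** (convergence of corrected GMRES for $\eta_b$). *Let $t$ be an integer with $1\le t\le n$. Take $\alpha=0$, $0<\tau\le\sigma/20$, and $\delta=\tau\sqrt{t/n}$. Then Algorithm 2 returns $x$ with $\eta_b(x)\le\varepsilon$. It performs at most $n+t+S$ ordinary products and at most $S\le\lceil\log_3(1/\varepsilon)\rceil$ residual updates, whose tolerances satisfy*

$$
\phi_j\ge\min\left(\tau,\ \frac{2\sigma}{5S}\,\frac{\|b\|\,\varepsilon}{\|\hat r_{j-1}\|}\right).
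$$

*Proof.* By Theorem 1 the algorithm does not abort, and $\eta_b(x)\le\varepsilon$. The number of ordinary products is an integer less than $n+t+S+1$. Inequality (2.5) gives $(\sigma-4\tau)\|d_j\|\le\|\hat r_{j-1}\|$, whence

$$
\|d_j\|\le\frac{5}{4\sigma}\|\hat r_{j-1}\| .
\tag{2.7}
$$

Since $\gamma=\|b\|$, this proves the bound on $\phi_j$. For $j=1$ it gives $8\tau\|d_1\|\le\|b\|/2$, which proves the bound on $S$. ∎

Our main result is the corresponding statement for $\eta_{A,b}$, where the tolerance no longer has to be smaller than $\sigma$.

**Theorem 3** (convergence of corrected GMRES for $\eta_{A,b}$). *Let $t$ be an integer with $1\le t\le n$. Take $\alpha=\|A\|$ and*

$$
0<\tau\le\frac1{20}\max(\sigma,\varepsilon\|A\|),\qquad\delta=\tau\sqrt{\frac tn}.
\tag{2.8}
$$

*Then Algorithm 2 returns $x$ with $\eta_{A,b}(x)\le\varepsilon$. It performs at most $n+t+S$ ordinary products and at most $S$ residual updates, where*

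$$
S\le\left\lceil\log_3\max\left(1,\frac{16\tau}{\varepsilon\|A\|}\right)\right\rceil\le L=\left\lceil\log_3\max\left(1,\frac1{\varepsilon\kappa}\right)\right\rceil .
\tag{2.9}
$$

*With $\gamma^\star$ as in (2.2), the tolerances of these updates satisfy*

$$
\phi_j\ge\min\left(\tau,\ \max\left(\frac{\varepsilon\|A\|}{4S},\ \frac{2\sigma}{5S}\,\frac{\gamma^\star\varepsilon}{\|\hat r_{j-1}\|}\right)\right).
\tag{2.10}
$$

*Proof.* Condition (2.8) rules out the second case of Theorem 1. This gives $\eta_{A,b}(x)\le\varepsilon$, and the products are counted as in Theorem 2. Since $\gamma\ge\|A\|\|d_1\|/2$, we have $8\tau\|d_1\|/(\varepsilon\gamma)\le16\tau/(\varepsilon\|A\|)$. Together with (2.8), this proves (2.9).

Suppose that an update takes place at iteration $j$. From $\|d_j\|\le\|d_1\|$ we get $\varepsilon\gamma/(2S\|d_j\|)\ge\varepsilon\|A\|/(4S)$. Moreover, $S\ge1$ forces $16\tau>\varepsilon\|A\|$, so that $\tau\le\sigma/20$ by (2.8), and (2.7) holds. Applying (2.5) to the first call gives $\|x^\star-d_1\|\le4\tau\|d_1\|/\sigma\le\|d_1\|/5$. Consequently,

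$$
\gamma\ge\tfrac5{12}\|A\|\|x^\star\|+\|b\|\ge\gamma^\star ,
$$

and (2.7) yields the remaining bound in (2.10). ∎

*Remark* 1. Take $t=n$ and the largest $\tau$ in (2.8). The ordinary tolerance is then $\max(\sigma,\varepsilon\|A\|)/20$, whereas (2.2) never exceeds $\sigma/n$. Only the residual updates may need more accuracy, and by (2.10) they follow the rule (2.2) with $n$ replaced by $O(L)$. If $\varepsilon\kappa\ge1$, there are no such updates. The norm of $x^\star$ is not used, and a lower bound on $\sigma$, possibly zero, is enough to choose $\tau$.

*Remark* 2. The overhead adapts to the dimension $k$ that is actually reached. By Theorem 1, the total number of products is at most $2k+2S$ for $t=n$. For $t=1$, Lemma 1 shows that no correction ever occurs. As in [10], our only a priori bound on $k$ is $n$, and larger perturbations may increase $k$.

*Remark* 3. An initial guess $z\ne0$ can be exploited by making a first expansion with $v=z/\|z\|$. The proofs are unchanged. They require neither a bound on $\|z\|$ nor an exact initial residual.

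*Remark* 4. An inexact right preconditioning step $Mz=v+p$, with $\|v\|=1$, is a product with $AM^{-1}+E$, where $E=AM^{-1}pv^T$. Theorem 3 with $t=n$ therefore allows $\|p\|\le\max(1/\kappa(AM^{-1}),\varepsilon)/20$ in the ordinary steps, and it bounds the backward error of the preconditioned system. The bound on $\|p\|$ in [10, Theorem 5] is at most $1/(n\kappa(AM^{-1}))$.

### 2.4. Design of a strategy that does not use $\sigma_{\min}(A)$.

An abort certifies that the tolerance was too large. The tolerance can therefore be found by halving, using only $\|A\|$ and byproducts of the algorithm.

**Theorem 4** (convergence when $\sigma$ is unknown). *For $i=0,1,\dots$, run Algorithm 2 from scratch with $\alpha=\|A\|$ and $\delta=\tau=\delta_i=2^{-i}\|A\|/20$, until a run returns a vector $x$. Then $\eta_{A,b}(x)\le\varepsilon$, and there are at most $1+\lceil\log_2\min(\kappa,1/\varepsilon)\rceil$ runs. Each run satisfies*

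$$
\delta_i>\frac1{40}\max(\sigma,\varepsilon\|A\|).
$$

*It uses at most $2n+S_0$ ordinary products and at most $S_0=\lceil\log_3(1/\varepsilon)\rceil$ residual updates, the latter with tolerances at least $\min(\delta_i,\varepsilon\|A\|/(4S_0))$.*

*Proof.* Let $\delta^\star=\max(\sigma,\varepsilon\|A\|)/20$, so that $\delta_0\ge\delta^\star$. By Theorem 1, run $i$ can abort only if $\delta_i>\delta^\star$. This bounds the number of runs and gives $\delta_i>\delta^\star/2$. In each run, $\gamma\ge\|A\|\|d_1\|/2$ and $16\tau\le\|A\|$ imply $S\le S_0$. The bound on $\phi_j$ follows from $\|d_j\|\le\|d_1\|$, and the other claims follow from Theorem 1. ∎

For instance, suppose that a product with tolerance $\delta$ costs $\delta^{-p}$, with $p>0$. The ordinary products of all the runs then cost at most $2^p(1-2^{-p})^{-1}(2n+S_0)(\delta^\star)^{-p}$. Up to a factor depending only on $p$, this is the bound for a single run with the tolerance $\delta^\star$.

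## 3. Optimality of the tolerances.

In this section a *method* is any deterministic procedure that accesses $A$ only through finitely many requests and then outputs a vector $x$. A request consists of a unit vector $z$ and a tolerance, and its answer is a product $(A+E)z$ within that tolerance. Products with $A^T$ are not available. Given $\delta>0$, we call a request *fine* if its tolerance is less than $\delta$.

We take $b=e_1$ and write $\mathbb R^n=\mathcal H\oplus\operatorname{span}(e_n)$. The component of a vector $z$ in $\mathcal H$ is denoted by $z'$. In each proof we prescribe the answers first and then exhibit a matrix that is consistent with them.

We need directions that are almost orthogonal to all the vectors submitted so far. They are supplied by a vertex argument of a kind familiar in discrepancy theory [1].

**Lemma 2.** *Let $z_1,\dots,z_N$ be vectors of norm at most one in a Euclidean space of dimension $N$. Let $\mathcal F$ be a subspace with $\dim\mathcal F\le N/2-\ell$, where $\ell>0$. Then there is a unit vector $u\perp\mathcal F$ such that $(z_i^Tu)^2\le2/\ell$ for all $i$.*

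*Proof.* The matrix $G=\sum_iz_iz_i^T$ has trace at most $N$. Its eigenvectors with eigenvalues at most 2 therefore span a space of dimension at least $N/2$. Let $\mathcal L$ be the intersection of this space with $\mathcal F^\perp$, so that $\dim\mathcal L\ge\ell$. If a nonzero vector of $\mathcal L$ is orthogonal to all the $z_i$, we are done. Otherwise $\{w\in\mathcal L:|z_i^Tw|\le1\text{ for all }i\}$ is a bounded polytope. At a vertex $w$, we have $|z_i^Tw|=1$ for at least $\dim\mathcal L$ indices. Hence $\ell\le w^TGw\le2\|w\|^2$, and $u=w/\|w\|$ has the required property. ∎

**Theorem 5** (lower bound for $n+t$ products). *Let $t\ge0$ be an integer with $t+3\le n/8$. Let $0<\mu\le1$ and*

$$
\delta\ge6\mu\sqrt{\frac{t+3}{n}} .
$$

*Consider a method that makes at most $n+t$ requests, at most $n/8$ of which are fine. Then there are a matrix with $\|A\|=1$ and $\sigma_{\min}(A)=\mu$, and answers within the requested tolerances, for which the output satisfies*

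$$
\eta_b(x)\ge1,\qquad\eta_{A,b}(x)\ge\mu/\sqrt2 .
$$

*Proof.* By adding unused requests that are not fine, we may assume that there are exactly $n+t$ requests. The matrix will be $A=\operatorname{diag}(\mu U_0O,1)$, with $U_0$ and $O$ orthogonal on $\mathcal H$.

*The first $n-2$ requests.* Let $z_1,\dots,z_{n-2}$ be the submitted vectors. When $z_i$ arrives, choose a unit vector $q_i\in\mathcal H$, orthogonal to $q_1,\dots,q_{i-1}$, such that $z_i'\in\operatorname{span}(q_1,\dots,q_i)$. Define $U_0q_i=e_{i+1}$, and answer $\operatorname{diag}(\mu U_0,1)z_i$. After these requests, let $q$ complete the $q_i$ to an orthonormal basis of $\mathcal H$, and set $U_0q=b$. Note that $q\perp z_i'$ for all $i\le n-2$.

*A hidden subspace.* We apply Lemma 2 successively $t+3$ times in $\operatorname{span}(q_1,\dots,q_{n-2})$, to the vectors $z_i'$. Each time, $\mathcal F$ is spanned by the $z_i'$ of the fine requests and by the vectors already constructed. Since

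$$
\frac{n-2}2-\frac n8-(t+2)\ge\frac n4,
$$

we may take $\ell=n/4$. This gives orthonormal vectors $u_1,\dots,u_{t+3}$, orthogonal to $q$. Let $\Pi$ be the orthogonal projector onto $\mathcal N=\operatorname{span}(u_1,\dots,u_{t+3},q)$. For $i\le n-2$,

$$
\|\Pi z_i'\|^2\le\frac{8(t+3)}n,\qquad\text{and }\ \Pi z_i'=0\text{ if request $i$ is fine.}
$$

Let $O$ be any orthogonal map of $\mathcal H$ that is the identity on the orthogonal complement of $\mathcal N$. For the corresponding matrix $A$, the error $f_i$ in the $i$th answer has norm

$$
\|f_i\|=\mu\|(I-O)z_i'\|\le2\mu\|\Pi z_i'\|\le\delta,
$$

and it vanishes if the request is fine. With $E=f_iz_i^T$, all the answers given so far are thus admissible for every such $O$.

*The remaining requests.* Let $w_1,\dots,w_{t+2}$ be the remaining submitted vectors, and let $w_{t+3}=x$ be the output. When $w_i$ arrives, choose a unit vector $a_i\in\mathcal N$, orthogonal to $a_1,\dots,a_{i-1}$, such that $\Pi w_i'\in\operatorname{span}(a_1,\dots,a_i)$. Define $Oa_i=u_i$. This determines $Aw_i$, which we give as the answer. At the end, let $O$ map the last vector of an orthonormal basis $a_1,\dots,a_{t+4}$ of $\mathcal N$ to $q$.

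By construction $O\Pi x'\in\operatorname{span}(u_1,\dots,u_{t+3})$, while $O$ fixes $x'-\Pi x'$, which is orthogonal to $\mathcal N$. Hence $q^TOx'=0$, that is, $b^TAx=0$. It follows that

$$
\|b-Ax\|^2=1+\|Ax\|^2\ge1+\mu^2\|x\|^2\ge\tfrac12\mu^2(1+\|x\|)^2,
$$

which proves both inequalities. ∎

Theorems 3 and 5 together determine the best tolerance up to a constant factor.

**Corollary 1** (optimal tolerance). *Let $0<\sigma_0\le1$ and $0<\varepsilon\le1/2$. Put $L_0=\lceil\log_3\max(1,\sigma_0/\varepsilon)\rceil$, let $t$ be an integer with $\max(1,L_0)\le t\le n/48$, and set*

$$
\Delta=\max(\sigma_0,\varepsilon)\sqrt{t/n}.
$$

*Consider the task of guaranteeing $\eta_{A,b}(x)\le\varepsilon$, with at most $n+t+2L_0$ products, for all matrices with $\|A\|=1$ and $\sigma_{\min}(A)\ge\sigma_0$.*

1. *For $\delta=\Delta/20$, corrected GMRES performs this task with at most $L_0$ fine requests.*
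2. *For $\delta=30\Delta$, no method performs it with at most $n/8$ fine requests.*

*Proof.* The first statement is Theorem 3 with $\tau=\max(\sigma_0,\varepsilon)/20$, for which (2.9) gives $S\le L_0$. For the second, apply Theorem 5 with $t+2L_0$ in place of $t$ and with $\mu=\max(\sigma_0,2\varepsilon)$. We have $t+2L_0+3\le6t\le n/8$ and $6\mu\sqrt{6t/n}\le30\Delta$, while $\mu/\sqrt2>\varepsilon$. ∎

It remains to see whether many more ordinary products could raise the tolerance further, or make the residual updates unnecessary. A simpler construction shows that they cannot.

**Theorem 6** (lower bound for any number of products). *Let $0<\sigma_0\le1/3$, $0<\delta\le1$, and $n\ge2s+4$. For every method that makes at most $s$ fine requests, there are a matrix with $\|A\|=1$ and $\sigma_{\min}(A)\ge\sigma_0$, and admissible answers, such that*

$$
\eta_{A,b}(x)\ge\frac\delta3\quad\text{if }\delta\ge\sigma_0,\qquad\qquad
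\eta_{A,b}(x)\ge\frac\delta6\left(\frac{\delta}{2\sigma_0}\right)^{s}\quad\text{if }\delta<\sigma_0 .
$$

*Proof.* Let $\nu=0$ in the first case and $\nu=\sigma_0+\delta$ in the second. We take $A=\operatorname{diag}(\nu I-\delta U,1)$ with $U$ orthogonal on $\mathcal H$. Its singular values lie in $[\sigma_0,1]$. A request $z$ that is not fine receives the answer $\operatorname{diag}(\nu I,1)z$, which is admissible for every $U$.

We may assume that there are exactly $s$ fine requests. Let $z_1,\dots,z_s$ be their vectors, and let $z_{s+1}=x$. When $z_i$ arrives, extend $q_1,\dots,q_{i-1}$ to an orthonormal family $q_1,\dots,q_i$ in $\mathcal H$ whose span contains $z_i'$. Define $Uq_i=p_i$, where $p_i\in\mathcal H$ is a unit vector orthogonal to $b,q_1,\dots,q_i,p_1,\dots,p_{i-1}$. This is possible because $2i<n-1$. Fine requests are answered exactly, and $U$ is finally extended to an orthogonal map.

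Let $Q=[q_1,\dots,q_{s+1}]$, $P=[p_1,\dots,p_{s+1}]$, $x'=Qy$, and $r=b-Ax$. Then $P^Tr'=(\delta I-\nu T)y$, where $T=P^TQ$ is strictly upper triangular and $\|T\|\le1$. Since $T^{s+1}=0$,

$$
\|x'\|=\|y\|\le\frac1\delta\left(1+\frac\nu\delta+\dots+\Bigl(\frac\nu\delta\Bigr)^s\right)\|r'\|\le\frac{\|r'\|}\lambda .
$$

Here $\lambda=\delta$ in the first case. In the second case $2<\nu/\delta<2\sigma_0/\delta$, and we may take $\lambda=\frac\delta2(\delta/(2\sigma_0))^s$. As $\lambda\le1$ and $e_n^Tr=-e_n^Tx$, we get $\|x\|\le\|r\|/\lambda$. Finally, $1=\|b\|\le\|r\|+\|x\|$ gives $\|x\|+1\le3\|r\|/\lambda$, that is, $\eta_{A,b}(x)\ge\lambda/3$. ∎

Thus, under the assumptions of Theorem 6, a tolerance above $\max(\sigma_0,3\varepsilon)$ forces more than $(n-4)/2$ fine requests. At the tolerance $\sigma_0/20$, any successful method with $s\le(n-4)/2$ fine requests has $s\ge\log_{40}(\sigma_0/(120\varepsilon))$. This is the logarithmic growth found in (2.9).

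## 4. Conclusion.

Unmodified GMRES can amplify the errors in its products by a factor of order $\sqrt n$. Testing the computed solution and correcting the stored products removes this factor, with fewer failed tests than expansions. The backward error $\varepsilon$ is then reached with the tolerance $\max(\sigma_{\min}(A),\varepsilon\|A\|)/20$ in all but logarithmically many products. With $t$ extra products, the tolerance is smaller by a factor $\sqrt{t/n}$, and this is unavoidable for deterministic transpose-free methods in the setting of Corollary 1. For the corrected method, the solution norm is not needed, and $\sigma_{\min}(A)$ can be dispensed with at the price of logarithmically many restarts.

These results are worst-case statements in exact arithmetic, and we have not tested the method numerically. The effect of rounding errors remains to be analyzed, as does the dimension reached by the search space when the perturbations are as large as (2.8) allows.

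## REFERENCES

[1] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math., 3 (1981), pp. 1–8.

[2] A. Bouras and V. Frayssé, *Inexact matrix-vector products in Krylov methods for solving linear systems: A relaxation strategy*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 660–678.

[3] C. G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Math. Comp., 19 (1965), pp. 577–593.

[4] C. G. Broyden, J. E. Dennis, and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

[5] E. Carson and N. J. Higham, *Accelerating the solution of linear systems by iterative refinement in three precisions*, SIAM J. Sci. Comput., 40 (2018), pp. A817–A847.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[7] M. Dereziński, M. W. Mahoney, R. A. Meyer, and C. Musco, *From smoothed analysis to backward error: The power of adaptive perturbations*, arXiv:2611.18545, 2026.

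[8] M. Dereziński, Y. Nakatsukasa, and E. Rebrova, *Towards universal convergence of backward error in linear system solvers*, arXiv:2604.16075, 2026.

[9] T. Eirola and O. Nevanlinna, *Accelerating with rank-one updates*, Linear Algebra Appl., 121 (1989), pp. 511–520.

[10] L. Giraud, S. Gratton, and J. Langou, *Convergence in backward error of relaxed GMRES*, SIAM J. Sci. Comput., 29 (2007), pp. 710–728.

[11] S. Gollamudi, S. Nagaraj, S. Kapoor, and Y.-F. Huang, *Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size*, IEEE Signal Process. Lett., 5 (1998), pp. 111–114.

[12] S. Gratton, E. Simon, D. Titley-Peloquin, and P. Toint, *Exploiting variable precision in GMRES*, arXiv:1907.10550, 2019.

[13] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, arXiv:2604.27971, 2026.

[14] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045, 2026.

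[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] E. Oktay and E. Carson, *Mixed precision GMRES-based iterative refinement with recycling*, in Programs and Algorithms of Numerical Mathematics 21, Institute of Mathematics CAS, Prague, 2023, pp. 149–162.

[17] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[18] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

[19] J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 125–153.

[20] J. van den Eshof, G. L. G. Sleijpen, and M. B. van Gijzen, *Relaxation strategies for nested Krylov methods*, J. Comput. Appl. Math., 177 (2005), pp. 347–365.
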